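# Retractive Sets and the Limits of the Frank-Wolfe Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas and Tseng showed that a quadratic function attains its infimum, when finite, over any closed set whose asymptotic directions are all retractive local horizon directions. We ask how far this family of constraint sets can be enlarged while remaining closed under products, finite intersections, and affine images. We first show that each of their sets is a finite union of sums of a compact set and a polyhedral cone. We then show that if the horizon assumption is kept, there is a largest extension. It consists of the sets that have no flat asymptote and lie within bounded distance of their asymptotic cone, this cone being polyhedral. For every other set satisfying the horizon assumption, including every other closed convex set, we construct a counterexample by adding bounded variables and linear constraints. If the horizon assumption is dropped, there is no largest extension, and the number of maximal ones is exactly $2^{2^{\aleph_0}}$. This follows from a necessary and sufficient condition for problems in which some variables range over subsets of a geometric progression.

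## 1. INTRODUCTION

Call $X\subset\mathbb R^n$ a *Frank-Wolfe set* if it is empty, or if every quadratic function that is bounded below on $X$ attains a minimum over $X$. Frank and Wolfe [FrW56] proved that polyhedra have this property. Kummer [Kum77] proved it for the sets $K+N$, with $K$ compact and $N$ a polyhedral cone; we call these *Kummer sets*. Bertsekas and Tseng [BeT04, Prop. 4.5] proved it for closed sets that satisfy two conditions along every asymptotic direction:

- One can step backward from distant points without leaving the set (the set is *retractive*).
- Moving forward from any point of the set, one eventually stays in the set (we call it a *horizon set*).

These hypotheses are useful because they can be checked one constraint at a time. The Frank-Wolfe property itself cannot: the epigraph of a parabola has it, but the product of two such epigraphs does not [LuZ99]. We therefore define a *Frank-Wolfe class* to be a collection of Frank-Wolfe sets, of all dimensions, that contains the Kummer sets and is closed under Cartesian products, finite intersections, and affine images. We answer three questions.

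(a) *How much larger than the class of Kummer sets is the class of retractive horizon sets?* Every retractive horizon set is a finite union of Kummer sets (Prop. 2.2). Hence the theorem of [BeT04] follows by applying Kummer's theorem to finitely many pieces.

(b) *How far can retractiveness be weakened?* Call a horizon set *admissible* if its asymptotic cone is polyhedral, it lies within bounded distance of that cone, and it has no flat asymptote. The admissible sets form the largest Frank-Wolfe class consisting of horizon sets (Prop. 4.4). This class contains convex sets that are not finite unions of Kummer sets. In particular, a closed convex set is admissible if and only if its product with every compact convex set is a Frank-Wolfe set.

(c) *Is there a best theorem without the horizon assumption?* There is not. Exactly $2^{2^{\aleph_0}}$ maximal Frank-Wolfe classes contain the retractive horizon sets (Prop. 5.2). For a concrete conflict, any number of variables may be restricted to powers of 2, or to powers of 3, but the two restrictions cannot be combined (Example 5.1).

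These results concern classes of sets. We do not characterize individual Frank-Wolfe sets.

Retractive sets go back to Auslender [Aus00]; see also [AuT03]. The work closest to (b) is that of Martínez-Legaz, Noll, and Sosa [MNS18], [MNS19]. They show that Frank-Wolfe sets have no flat asymptotes in the sense of Klee [Kle60], and that for convex sets this condition characterizes attainment by convex quadratic functions. They also show that the sum of a compact set and a closed convex cone is a Frank-Wolfe set only if the cone is polyhedral, and they study the effect of set operations. Our characterization assumes neither convexity nor such a decomposition. Convex sets within bounded distance of their recession cone are known as hyperbolic. Dörfler and Löhne [DoL24] study the continuity of their support functions, and failures of this kind of continuity are the source of our counterexamples in Section 4.

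Other extensions allow a single nonlinear constraint in addition to linear ones. This constraint is convex quadratic in Luo and Zhang [LuZ99], and convex polynomial in Lee, Li, and Pham [LLP26]. Example 4.2 shows that the set defined by such a constraint belongs to no Frank-Wolfe class unless it is a Kummer set.

Discrete variables are treated by Del Pia and Sommerfeld [DeS26] and in the earlier work they cite. Those results concern integer variables, and need rational data when there are two or more of them. Our results for (c) allow real data and any number of discrete variables. The contrast between one base and two has a counterpart in model theory [Dri85], [Hie10], although we use no result from that subject.

Section 2 treats question (a). Sections 3 and 4 give the existence theorem and the counterexamples for (b), and Section 5 treats (c).

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $B$ is the closed unit ball. A quadratic function is a polynomial of degree at most two. Polyhedra and polyhedral cones are convex. A convex cone $C$ is *pointed* if it contains no line, and its polar is $C^\circ=\{y\mid y'x\le0\ \ \forall x\in C\}$. We use without comment that finite unions and affine images of Frank-Wolfe sets are Frank-Wolfe sets.

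## 2. THE STRUCTURE OF RETRACTIVE HORIZON SETS

We begin with the notions of [BeT04]. A sequence $\{x_k\}$ *has direction* $d$ if $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$. The *asymptotic cone* $A_X$ of a closed set $X$ consists of $0$ and the positive multiples of the directions of sequences in $X$. It is closed, and it equals the recession cone when $X$ is nonempty and convex.

**Definition 2.1:** A closed set $X$ is a *horizon set* if for each $x\in X$ and $d\in A_X$ we have $x+\alpha d\in X$ for all sufficiently large $\alpha$. It is *retractive* if, whenever $\{x_k\}\subset X$ has direction $d$ and $\bar\alpha>0$, the segment $[x_k-\bar\alpha d,\,x_k]$ lies in $X$ for all sufficiently large $k$.

Every closed convex set is a horizon set. Taken together, the two conditions force $X$ to look like a cylinder far out in each direction. To express this, for a unit vector $d$ and $M>0$, let

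$$U(d,M)=\{y+td\mid y'd=0,\ t\ge M(1+\|y\|)\}.$$

This set is a union of half-lines, one for each $y$, which we call its *fibers*.

**Definition 2.2:** A closed set $X$ is *cylindrical at infinity* if for each unit vector $d$ there is an $M>0$ such that every fiber of $U(d,M)$ is either contained in $X$ or disjoint from $X$.

Any larger $M$ then works too, so the property is preserved by finite unions and intersections. The next proposition is an analog, at infinity, of the description of polyhedra as locally conical sets in piecewise linear topology [RoS72].

**Proposition 2.1:** A closed set is cylindrical at infinity if and only if it is a finite union of Kummer sets.

**Proof:** Consider a Kummer set $K+N$, where $N=\{x\mid a_j'x\le0,\ j=1,\dots,r\}$, and a unit vector $d$. For large $M$, whenever $a_j'd\neq0$, the number $a_j'(x-u)$ has the sign of $a_j'd$ for all $x\in U(d,M)$ and $u\in K$. When $a_j'd=0$, this number is constant on each fiber. So each fiber is contained in or disjoint from each set $u+N$, $u\in K$. This proves the "if" part.

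We prove the converse by induction on $n$, the case $n=0$ being trivial. Let $X$ be cylindrical at infinity. Fix a unit vector $d$ with its constant $M$, and consider the closed set

$$Y=\{y\in d^\perp\mid y+M(1+\|y\|)d\in X\}.$$

A point $y+td$ of $U(d,M)$ lies in $X$ if and only if $y\in Y$.

We claim that $Y$ is cylindrical at infinity in $d^\perp$. Let $e\in d^\perp$ be a unit vector, let $w=e+2Md$, and let $M_1\ge1$ be a constant for $X$ and $w/\|w\|$. Let $z$ be orthogonal to $d$ and $e$. For $s\ge M_1(1+\|z\|)$ we have $2Ms\ge M(1+\|z+se\|)$, and hence

$$z+se\in Y\iff z+sw\in X.$$

Since $z'w=0$ and $\|w\|\ge1$, these points $z+sw$ lie on one fiber of $U(w/\|w\|,M_1)$. So the right-hand side does not depend on $s$, which proves the claim.

By induction, $Y=\cup_i(K_i+N_i)$ is a finite union of Kummer sets in $d^\perp$. Choose $\rho$ with $K_i\subset\rho B$ for all $i$, and define the Kummer sets

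$$Z_i=K_i+M(1+\rho)d+\{v+td\mid v\in N_i,\ t\ge M\|v\|_1\},$$

where $\|\cdot\|_1$ is the $\ell_1$ norm. For $u\in K_i$ and $v\in N_i$ we have

$$M(1+\|u+v\|)\le M(1+\rho)+M\|v\|_1\le M_d(1+\|u+v\|),$$

where $M_d=M(1+\rho)(1+\sqrt n)$. Therefore

$$X\cap U(d,M_d)\subset\cup_iZ_i\subset X.$$

The set $U(d,M_d)$ contains every $x$ of large norm with $x/\|x\|$ in some neighborhood of $d$. Since the unit sphere is compact, finitely many of these sets cover the complement of a closed ball. The corresponding sets $Z_i$, together with the part of $X$ in that ball, have union $X$. **Q.E.D.**

It follows that the collection of finite unions of Kummer sets is closed under finite intersections. It is clearly also closed under products and affine images.

**Proposition 2.2:** A horizon set is retractive if and only if it is a finite union of Kummer sets. A closed convex set is retractive if and only if it is a Kummer set.

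**Proof:** A set that is cylindrical at infinity is retractive. Indeed, if $\{x_k\}$ has direction $d$, the segment $[x_k-\bar\alpha d,x_k]$ lies on a fiber of $U(d,M)$ for large $k$.

Conversely, let $X$ be a retractive horizon set and let $d$ be a unit vector. Any sequence with $x_k\in U(d,k)$ has direction $d$. Hence, if $d\notin A_X$, some $U(d,M)$ is disjoint from $X$. If $d\in A_X$, the same observation gives an $M$ such that $x-d\in X$ for all $x\in X\cap U(d,M)$. If a fiber of $U(d,M)$ meets $X$, all its sufficiently distant points lie in $X$, by the horizon property. Repeated unit steps backward show that the whole fiber lies in $X$. Now Prop. 2.1 applies.

If $X=\cup_i(K_i+N_i)$ is convex and the $K_i$ are nonempty, each $N_i$ lies in the recession cone of $X$. Thus $X=\operatorname{conv}(\cup_iK_i)+\sum_iN_i$. **Q.E.D.**

## 3. ADMISSIBLE SETS AND EXISTENCE OF OPTIMAL SOLUTIONS

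A *flat asymptote* of $X$ is an affine set that is disjoint from $X$ but at distance zero from it. A set $X$ has no flat asymptote if and only if $X+L$ is closed for every subspace $L$. Equivalently, every linear image of $X$ is closed.

**Definition 3.1:** A horizon set $X$ is *admissible* if:

(1) $A_X$ is a polyhedral cone.

(2) $X\subset A_X+\rho B$ for some $\rho\ge0$.

(3) $X$ has no flat asymptote.

To verify that a nonempty closed set $X$ is a horizon set satisfying (1) and (2), it suffices to find a polyhedral cone $N$ such that

$$X\subset N+\rho B,\qquad x+\alpha d\in X\quad\text{for each }x\in X,\ d\in N,\text{ and all large }\alpha. \tag{3.1}$$

These relations imply $N=A_X$. In particular, Kummer sets are admissible.

**Example 3.1 (An Admissible Convex Set that is not Retractive)**

Let $X$ be the epigraph of a real-valued lower semicontinuous function $\phi$ on a nonempty compact set $D$. Then Eq. (3.1) holds with $N$ the upward vertical ray. A linear map that vanishes on $N$ maps $X$ onto a compact set. Under any other linear map, a sequence in $X$ with bounded image is bounded. Thus all linear images of $X$ are closed, and $X$ is admissible.

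If $X$ is a finite union of Kummer sets, their cones lie in $N$, so the graph of $\phi$ lies in the union of their compact parts. This is impossible when $\phi$ is unbounded. A convex instance in $\mathbb R^3$ is given by

$$D=\{y\mid y_1^2\le y_2\le1\},\qquad \phi(y)=|y_1|^3/y_2^2,\qquad\phi(0)=0.$$

Here $\phi$ is the perspective of $|s|^3$, and $\phi(1/k,1/k^2)=k$.

We next show that admissibility can be checked one constraint at a time. For convex sets, Klee [Kle60] showed that finite intersections preserve the absence of flat asymptotes. In our setting, Baire's theorem takes the place of convexity.

**Proposition 3.1:** Affine images, finite intersections, and Cartesian products of admissible sets are admissible.

**Proof:** Equation (3.1) and the closedness of all linear images pass to affine images. They also pass from $X$ to $X\times\mathbb R^m$. A product is an intersection of two such cylinders, so it remains to consider a nonempty intersection $X=X_1\cap X_2$ of admissible sets.

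By Hoffman's bound [Hof52], a set within bounded distance of each of two polyhedral cones is within bounded distance of their intersection. Hence $X$ satisfies Eq. (3.1) with $N=A_{X_1}\cap A_{X_2}$.

Let $H$ be an affine set parallel to a subspace $L$, and let $x_k\in X$ satisfy $\operatorname{dist}(x_k,H)\to0$. By the same bound, $\{x_k\}$ is within bounded distance of $C=N\cap L$. Let $V$ be the span of $C$. Along a subsequence, the projections of $x_k$ on $V^\perp$ converge to some $z$. Then $z+V\subset H$, and $z+V$ is at distance zero from both $X_1$ and $X_2$. So there are points $p_i\in X_i\cap(z+V)$, $i=1,2$.

The closed sets

$$C_m=\{d\in C\mid p_1+\alpha d\in X_1\ \ \forall\,\alpha\ge m\},\qquad m=1,2,\dots,$$

cover $C$, which has nonempty interior in $V$. By Baire's theorem, some $C_m$ has an interior point $d$ relative to $V$. For large $\alpha$, the point

$$p_2+\alpha d=p_1+\alpha\big(d+(p_2-p_1)/\alpha\big)$$

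lies in $X_2$ by its first expression, and in $X_1$ by its second. It also lies in $H$, so $H$ meets $X$. **Q.E.D.**

Without retractiveness we cannot shorten a minimizing sequence by small steps. Instead, we separate its rates of growth. Expansions of this type are a familiar device (see, e.g., [DST22]).

A list of scalar sequences $\{\alpha_{1k}\},\dots,\{\alpha_{mk}\}$ is called a *scale* if, as $k\to\infty$, we have $\alpha_{mk}\to\infty$ and $\alpha_{ik}/\alpha_{i+1,k}\to\infty$ for $i<m$. The empty list is allowed.

**Proposition 3.2:**

(a) Given a sequence $\{x_k\}$ and a scale, we can pass to a subsequence and enlarge the scale so that

$$x_k=\bar x_k+\sum_{i=1}^m\alpha_{ik}d_i, \tag{3.2}$$

with fixed vectors $d_i$ and a bounded sequence $\{\bar x_k\}$.

(b) Let Eq. (3.2) hold, and let $x_k\in u_k+N$, where $\{u_k\}$ is bounded and $N$ is a polyhedral cone. Then there is an $M\ge1$ such that, for all $k$,

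$$\bar x_k+\sum_{i=1}^m b_id_i\in u_k+N\qquad\text{whenever } b_m\ge M\text{ and } b_i\ge Mb_{i+1}\text{ for } i<m.$$

(c) Let Eq. (3.2) hold, let $\mu_1,\dots,\mu_m>0$ and $\tau\in\mathbb R$, and put $v_i=\sum_{l\le i}\mu_ld_l$. Then there is a scale $\{\beta_{ik}\}$ with

$$x_k=\bar x_k+\tau v_m+\sum_{i=1}^m\beta_{ik}v_i.$$

**Proof:** (a) We treat the coordinates $\xi_k$ of $x_k$ in turn. Pass to a subsequence along which $\xi_k$ and all the ratios $\xi_k/\alpha_{ik}$ have limits in $[-\infty,\infty]$. If some ratio has a finite nonzero limit $c$, replace $\xi_k$ by $\xi_k-c\alpha_{ik}$ and repeat. The index $i$ increases at each repetition, so the process stops. Then either the remainder is bounded, or it has constant sign for large $k$ and its absolute value can be inserted in the scale.

(b) Let $a'x\le0$ be one of the inequalities defining $N$, so that

$$a'(\bar x_k-u_k)+\sum_i\alpha_{ik}\,a'd_i\le0.$$

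If all $a'd_i$ vanish, this holds with any numbers $b_i$ in place of $\alpha_{ik}$. Otherwise, the first nonzero number $a'd_i$ is negative. For coefficients as in the statement, the left-hand side is then at most $b_i(a'd_i+\gamma/M)$, where $\gamma$ does not depend on $k$, $M$, or the coefficients. This is negative for large $M$.

(c) Take $\beta_{ik}=\alpha_{ik}/\mu_i-\alpha_{i+1,k}/\mu_{i+1}$ for $i<m$, and $\beta_{mk}=\alpha_{mk}/\mu_m-\tau$. **Q.E.D.**

The existence proof combines this expansion with sign conditions of the kind used by Eaves [Eav71]. It shows that a minimizing sequence approaches an affine set on which the cost is constant.

**Proposition 3.3: (Frank-Wolfe Theorem for Admissible Sets)** Every admissible set is a Frank-Wolfe set.

**Proof:** Let $X$ be nonempty and admissible, and let $N=A_X$. Let $f(x)=x'Qx+c'x$, with $Q$ symmetric, have finite infimum $f^*$ over $X$. The horizon property gives, for all $x\in X$ and $d\in N$,

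$$d'Qd\ge0,\qquad\text{and}\qquad \nabla f(x)'d\ge0\ \text{ if }\ d'Qd=0. \tag{3.3}$$

Apply Prop. 3.2 to a minimizing sequence $\{x_k\}\subset X\subset N+\rho B$, with $\mu_i=M^{m-i}$ and $\tau=0$. Along a subsequence,

$$x_k=r_k+\sum_{i=1}^m\beta_{ik}v_i,\qquad r_k\to r.$$

If $m=0$, then $r$ is optimal, so assume $m\ge1$. Part (b) of that proposition gives $r_k+Mv_m+sv_i\in u_k+N$ for all $s\ge0$, so $v_i\in N$. With $g_{ij}=v_i'Qv_j$ and the bounded numbers $p_{ik}=\nabla f(r_k)'v_i$, we have

$$f(x_k)-f(r_k)=\sum_ip_{ik}\beta_{ik}+\sum_{i,j}g_{ij}\beta_{ik}\beta_{jk}. \tag{3.4}$$

Let $l$ be the first index with $g_{ll}>0$, or let $l=m+1$ if there is none. For $i<l$ we have $g_{ii}=0$. Applying Eq. (3.3) to $v_i+\epsilon v_j$ and letting $\epsilon\downarrow0$, we obtain $g_{ij}\ge0$ for $i<l$ and all $j$. Therefore

$$f(x_k)-f(r_k)\ge\sum_{i<l}\beta_{ik}\Big(p_{ik}+\sum_jg_{ij}\beta_{jk}\Big)+R_k,$$

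where $R_k$ collects the terms of Eq. (3.4) whose indices are all at least $l$.

If $l\le m$, then $R_k=(g_{ll}+o(1))\beta_{lk}^2\to\infty$; otherwise $R_k=0$. For $i<l$, the expression in parentheses tends to $\infty$ if some $g_{ij}$ is nonzero. If not, it equals $p_{ik}=\nabla f(x_k)'v_i$, which is nonnegative by Eq. (3.3).

Since the left-hand side is bounded, it follows that all $g_{ij}$ vanish, that $p_{ik}\ge0$, and that $p_{ik}\beta_{ik}$ is bounded. Hence $f(r)\le f^*$ and $\nabla f(r)'v_i=0$ for all $i$. Thus $f$ is constant on the affine set $H=r+\operatorname{span}\{v_1,\dots,v_m\}$. Since $\operatorname{dist}(x_k,H)\to0$ and $X$ has no flat asymptote, $H$ contains a point of $X$. This point is optimal. **Q.E.D.**

## 4. COUNTEREXAMPLES FOR ALL OTHER HORIZON SETS

We now show that no part of Definition 3.1 can be relaxed. The basic construction turns a jump in an optimal value function into an unattained infimum, by making the cost coefficients into variables.

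**Proposition 4.1:** Let $S\subset\mathbb R^n$ be nonempty, let $q$ be quadratic, and let

$$h(u)=\inf_{x\in S}\{q(x)-u'x\}.$$

Suppose that $y_k\to y$ and that the values $h(y_k)$ are finite and converge to a finite $\gamma<h(y)$. Then there is a compact convex set $K\subset\mathbb R^{n+1}$ such that $S\times K$ is not a Frank-Wolfe set.

**Proof:** Let $K$ be the convex hull of the compact set consisting of $(y,-\gamma)$ and the points $\big(y_k,\,1/k-h(y_k)\big)$, $k\ge1$. Consider

$$F(x,u,t)=q(x)-u'x+t,\qquad x\in S,\ (u,t)\in K.$$

Its infimum over $x$ is the concave function $h(u)+t$. This function is positive at the points that generate $K$, so it is positive on $K$. It takes the value $1/k$ for every $k$. Thus $F$ is positive on $S\times K$ and has infimum $0$. **Q.E.D.**

**Proposition 4.2:** Let $S\subset\mathbb R^n$ be closed, and let $C$ be a pointed closed convex cone containing $A_S$. If $\operatorname{dist}(\cdot,C)$ is unbounded on $S$, then $S\times K$ is not a Frank-Wolfe set for some compact convex $K\subset\mathbb R^{n+1}$.

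**Proof:** Let $\sigma(u)=\sup_{x\in S}u'x$. If $u$ is in the interior of $C^\circ$, then $u'd<0$ for all nonzero $d\in A_S$. So $\{x\in S\mid u'x\ge0\}$ is bounded, and $\sigma(u)<\infty$.

Since $C$ is pointed, the interior of $C^\circ$ is dense in $C^\circ$. Also, $\operatorname{dist}(x,C)=\max\{u'x\mid u\in C^\circ\cap B\}$. Hence there are vectors $u_k\in B$ with $k<\sigma(u_k)<\infty$. Apply Prop. 4.1 with $q=0$, $y_k=u_k/\sigma(u_k)$, and $y=0$, for which $h(y_k)=-1$ and $h(y)=0$. **Q.E.D.**

**Proposition 4.3: (Counterexamples)** Let $X\subset\mathbb R^n$ be a horizon set that is not admissible. Then there are a polyhedron $P\subset\mathbb R^n$ and a compact convex set $K\subset\mathbb R^{n+1}$ such that $(X\cap P)\times K$ is not a Frank-Wolfe set. If $X$ is convex, we can take $P=\mathbb R^n$.

**Proof:** After a translation, we may assume that $0\in X$. Let $N=A_X$. One of the following four cases occurs.

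(1) *$N$ is not convex.* Since $N$ is closed, there are $a,b\in N$ such that the open segment between them is disjoint from $N$. Since $N$ is a cone, $a$ and $b$ are linearly independent. Let

$$P=\{\alpha a+\beta b\mid\alpha\ge\beta\ge0\}.$$

Then $N\cap P$ is the ray $C$ generated by $a$, and it contains the asymptotic cone of $X\cap P$. For every large $\beta$ we have $\beta b\in X$, and then $\beta b+\alpha a\in X\cap P$ for large $\alpha$. So the distance to $C$ is unbounded on $X\cap P$, and Prop. 4.2 applies.

(2) *$N$ is convex, and $\operatorname{dist}(\cdot,N)$ is unbounded on $X$.* This distance is unbounded on $X\cap P$ for some orthant $P$. Proposition 4.2 applies with $C=N\cap P$.

If $X$ is convex, with lineality space $L$, we instead apply Prop. 4.2 to $S=X\cap L^\perp$ and $C=N\cap L^\perp$. Since $S\times K$ is a linear image of $X\times K$, the latter is not a Frank-Wolfe set.

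(3) *$N$ is convex but not polyhedral, and $X\subset N+\rho B$.* Let $V$ be the span of $N$. The cone $D=N^\circ\cap V$ is pointed. It is not polyhedral, because $N=D^\circ\cap V$. Hence it is generated by a compact convex set $W$ that is not a polytope and lies in a hyperplane of $V$ not containing $0$.

The exposed points of $W$ are dense among its extreme points [Roc70, Theorem 18.6], so there are infinitely many of them. Choose exposed points $y_k\to y\in W$ with $y_k\ne y$. For each $k$, some affine function on the hyperplane vanishes at $y_k$ and is negative on the rest of $W$. It extends to a linear function on $V$, given by a vector $e_k\in D^\circ\cap V=N$. Thus

$$y_k'e_k=0,\qquad y'e_k<0.$$

Take $P=\{x\mid y'x\le-1\}$, $S=X\cap P$, and $q=0$. Since $\alpha e_k\in S$ for large $\alpha$, and $y_k\in N^\circ$, we have

$$-\rho\|y_k\|\le h(y_k)\le0. \tag{4.1}$$

On the other hand, $h(y)\ge1$. Proposition 4.1 applies along a subsequence.

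If $X$ is convex, take instead $S=X$ and $q(x)=(y'x+1)^2$. The whole ray generated by $e_k$ now lies in $X$, and it contains a zero of $q$. So Eq. (4.1) holds again, while

$$h(y)\ge\min_{s\in\mathbb R}\{(s+1)^2-s\}=3/4.$$

(4) *$X$ has a flat asymptote $H$.* The quadratic function $\operatorname{dist}(x,H)^2$ does not attain its infimum over $X$. Take $P=\mathbb R^n$ and $K=\{0\}$. **Q.E.D.**

We can now answer question (b) of the introduction.

**Proposition 4.4: (The Largest Class of Horizon Sets)**

(a) The admissible sets form a Frank-Wolfe class. Every horizon set that belongs to some Frank-Wolfe class is admissible.

(b) A closed convex set $X\subset\mathbb R^n$ is admissible if and only if $X\times K$ is a Frank-Wolfe set for every compact convex $K\subset\mathbb R^{n+1}$.

(c) The retractive horizon sets are exactly the admissible sets that are finite unions of Kummer sets. They form a Frank-Wolfe class strictly smaller than the class in (a).

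**Proof:** Parts (a) and (b) follow from Props. 3.1, 3.3, and 4.3. The finite unions of Kummer sets form a Frank-Wolfe class, by Props. 2.1 and 3.3. By Prop. 2.2, the horizon sets in this class are exactly the retractive horizon sets, and by (a) they are admissible. The intersection of two Frank-Wolfe classes is again one, and Example 3.1 shows that the inclusion is strict. **Q.E.D.**

For the sum of a compact set and a closed convex cone, the absence of flat asymptotes forces the cone to be polyhedral [MNS19]. The next example shows that in Definition 3.1, by contrast, (1) does not follow from (2) and (3), even for convex sets.

**Example 4.1 (Polyhedrality is a Separate Condition)**

Let

$$X=\{x\in\mathbb R^3\mid x_3\ge1,\ \ x_1-2jx_2+j^2x_3\ge0,\ j=0,1,\dots\}.$$

Its recession cone is obtained by replacing $x_3\ge1$ with $x_3\ge0$. This cone contains $X$. It is not polyhedral, since its section at $x_3=1$ has infinitely many vertices.

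Consider a sequence in $X$ whose image under a linear map converges. Suppose first that $x_2/x_3\le J$ along a subsequence, for some integer $J\ge0$. Under this inequality the constraints with $j>J$ are redundant. So the subsequence lies in a polyhedron contained in $X$, and the limit lies in the image of $X$.

Otherwise $x_2/x_3\to\infty$, and the constraints give $x_1/x_2\to\infty$. The map then vanishes at $(1,0,0)$, so the image of $X$ equals the image of the half-space $\{x\mid x_3\ge1\}$, which is closed. Thus $X$ has no flat asymptote.

**Example 4.2 (Bidirectionally Flat Constraints)**

Another existence theorem of [BeT04] concerns bidirectionally flat convex functions, which include convex polynomials. Let $X=\{x\mid g(x)\le0\}$ be nonempty, where $g$ is real-valued and of this type, and let $L$ be the lineality space of $X$. By [BeT04, Example 3.4], if $d\in A_X\setminus L$, then for every $x\in\mathbb R^n$ we have $x+\alpha d\in X$ for large $\alpha$.

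Suppose that $X$ is admissible, with $A_X=\{x\mid a_j'x\le0,\ j=1,\dots,r\}$ and $a_j\ne0$. Each $a_j'x$ is bounded above on $X$, so $a_j'd<0$ for all $d\in A_X\setminus L$. Hence every nonzero point of the pointed cone $A_X\cap L^\perp$ is an interior point relative to $L^\perp$. This forces $A_X=L$ or $\dim L^\perp=1$.

It follows that $X$ belongs to a Frank-Wolfe class only if it is the sum of a compact set and a subspace, or a half-space.

## 5. EXTENSIONS WITHOUT THE HORIZON ASSUMPTION

We now restrict some variables to subsets of a geometric progression. Fix $\lambda>1$, and let $\mathbb Z_+$ be the set of nonnegative integers. For $I\subset\mathbb Z_+$ and $q\in\mathbb Z_+$, write

$$\lambda^I=\{\lambda^j\mid j\in I\},\qquad I-q=\{j\in\mathbb Z_+\mid j+q\in I\}.$$

When $I$ is infinite, $\lambda^I$ is neither retractive nor a horizon set.

**Definition 5.1:** Given a family $\mathcal I$ of subsets of $\mathbb Z_+$, let $\mathcal I^*$ consist of $\mathbb Z_+$ and all finite intersections of sets $I-q$, with $I\in\mathcal I$ and $q\in\mathbb Z_+$. We say that $\mathcal I$ is *linked* if, for any two infinite sets $I,J\in\mathcal I^*$, the set $I\cap(J-q)$ is infinite for infinitely many $q$.

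In words, two finite patterns that each occur infinitely often must occur together infinitely often, at some fixed separation that can be taken as large as we like. This is a form of the irreducibility condition of symbolic dynamics. It allows a minimizing sequence to be moved back to a bounded set in one step.

**Proposition 5.1:** The following are equivalent:

(i) $\mathcal I$ is linked.

(ii) For every finite union of Kummer sets $Y\subset\mathbb R^{n+p}$ and all $I_1,\dots,I_p\in\mathcal I$, the set

$$S=\{(x,w)\in Y\mid w\in\lambda^{I_1}\times\cdots\times\lambda^{I_p}\}$$

is a Frank-Wolfe set.

(iii) Some Frank-Wolfe class contains all retractive horizon sets and all the sets $\lambda^I$, $I\in\mathcal I$.

**Proof:** *(i) implies (ii).* Let $f(z)=z'Qz+c'z$, with $Q$ symmetric, have finite infimum over $S$, and let $z_k=(x_k,w_k)$ be a minimizing sequence. Since $S$ is closed, it suffices to find a bounded minimizing sequence.

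Passing to a subsequence, we may assume that all $z_k$ lie in one Kummer set contained in $Y$. We may also assume that each coordinate of $w_k$ is constant or tends to $\infty$. Ratios of coordinates are integer powers of $\lambda$, so we may assume that each ratio is constant or tends to $0$ or $\infty$. Grouping the unbounded coordinates that have constant ratios, we obtain

$$w_k=\bar w+\sum_b s_{bk}e_b.$$

Here $s_{bk}$ is the smallest coordinate in group $b$, and these sequences, suitably ordered, form a scale. The vectors $\bar w$ and $e_b$ have disjoint supports, and the nonzero entries of $e_b$ lie in $\lambda^{\mathbb Z_+}$.

Apply Prop. 3.2(a) to $\{x_k\}$ and this scale. We obtain

$$z_k=\bar z_k+\sum_{i=1}^m\alpha_{ik}d_i,$$

where $\{\bar z_k\}$ is bounded and has $w$-part $\bar w$. The $w$-part of $d_i$ is $e_b$ if $\{\alpha_{ik}\}$ is the sequence $\{s_{bk}\}$, and is $0$ otherwise. If $m=0$ we are done, so assume $m\ge1$.

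Let $J_i$ be the set of $j\in\mathbb Z_+$ for which every nonzero $w$-coordinate of $\lambda^jd_i$ lies in its prescribed set $\lambda^{I_l}$. Then $J_i\in\mathcal I^*$. Moreover $J_i$ is infinite, since it either equals $\mathbb Z_+$ or contains the exponents of all terms of some $\{s_{bk}\}$.

Let $M$ be given by Prop. 3.2(b) for $\{z_k\}$ and its Kummer set. Put $q_m=0$. Using (i), choose $q_{m-1},\dots,q_1$ in this order so that $\lambda^{q_i-q_{i+1}}\ge M$ and $\cap_{l\ge i}(J_l-q_l)$ is infinite. The set

$$T=\Big\{\lambda^j\ \Big|\ j\in\cap_{l=1}^m(J_l-q_l),\ \lambda^j\ge M\Big\}$$

is then unbounded, and for all $k$,

$$\bar z_k+\sum_{i=1}^mt_i\lambda^{q_i}d_i\in S\qquad\text{whenever } t_1\ge\cdots\ge t_m\text{ belong to }T. \tag{5.1}$$

Let $\tau=\min T$, $v_i=\sum_{l\le i}\lambda^{q_l}d_l$, and $r_k=\bar z_k+\tau v_m$. The sequence $\{r_k\}$ is bounded. By Prop. 3.2(c), $z_k=r_k+\sum_i\beta_{ik}v_i$ for a scale $\{\beta_{ik}\}$. By Eq. (5.1), for all $t\ge s$ in $T$, the set $S$ contains the points

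$$r_k,\qquad r_k+(t-\tau)v_i,\qquad r_k+(s-\tau)v_j+(t-s)v_i\quad(j>i).$$

Put $g_{ij}=v_i'Qv_j$ and $p_{ik}=\nabla f(r_k)'v_i$. Since $f$ is bounded below on $S$, letting $t\to\infty$ in the second family of points gives $g_{ii}\ge0$, and also $p_{ik}\ge0$ when $g_{ii}=0$. When $g_{ii}=0$, the third family gives $p_{ik}+2(s-\tau)g_{ij}\ge0$ for all $s\in T$ and $j>i$, and hence $g_{ij}\ge0$. Now

$$f(z_k)-f(r_k)=\sum_{i=1}^m\beta_{ik}\Big(p_{ik}+g_{ii}\beta_{ik}+2\sum_{j>i}g_{ij}\beta_{jk}\Big).$$

For large $k$, each term with $g_{ii}=0$ is nonnegative. If there is a first index $l$ with $g_{ll}>0$, the terms with $i\ge l$ add up to $(g_{ll}+o(1))\beta_{lk}^2$. In either case $f(r_k)\le f(z_k)$ for large $k$, so $\{r_k\}$ is a bounded minimizing sequence.

*(ii) implies (iii).* Consider the projections on the $x$-space of all the sets $S$ in (ii), for all $n$ and all $p\ge0$. They are Frank-Wolfe sets. They include each $\lambda^I$, $I\in\mathcal I$, and each finite union of Kummer sets, hence each retractive horizon set. This collection is closed under products, finite intersections, and affine images, because the finite unions of Kummer sets are, and separate variables $w$ may be used for each set.

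*(iii) implies (i).* Suppose that $I,J\in\mathcal I^*$ are infinite and that $I\cap(J-q)$ is finite for all $q\ge\bar q$. Then neither set is $\mathbb Z_+$. For any $E\subset\mathbb Z_+$ we have $\lambda^{E-q}=(\lambda^{-q}\lambda^E)\cap[1,\infty)$. So the class contains $\lambda^I$ and $\lambda^J$, and therefore also

$$Z=\{(s,t)\in\lambda^I\times\lambda^J\mid t\ge\lambda^{\bar q}s\}.$$

For each $q$, only finitely many points of $Z$ have $t/s=\lambda^q$. Hence $A_Z$ is the upward vertical ray. But $s$ is unbounded on $Z$. By Prop. 4.2, some member $Z\times K$ of the class is not a Frank-Wolfe set, a contradiction. **Q.E.D.**

For instance, the family $\{\mathbb Z_+\}$ is linked. So the theorem of [BeT04] remains true when any number of variables are required to be powers of 2. The set $\{2^{j^2}\mid j\in\mathbb Z_+\}$ cannot be used in this way, because two squares differ by a given $q>0$ only finitely often.

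**Example 5.1 (Two Bases)**

For $\lambda,\mu>1$, the sets $\lambda^{\mathbb Z_+}$ and $\mu^{\mathbb Z_+}$ belong to a common Frank-Wolfe class if and only if $\log\lambda/\log\mu$ is rational.

In the rational case, write $\lambda=\nu^a$ and $\mu=\nu^b$ with positive integers $a,b$, and let $\mathcal I=\{a\mathbb Z_+,b\mathbb Z_+\}$. All members of $\mathcal I^*$ have period $ab$, so $\mathcal I$ is linked. Proposition 5.1 applies with base $\nu$.

In the irrational case, the ratios $\lambda^i/\mu^j$, with $i,j\in\mathbb Z_+$, are dense in $(0,\infty)$. So for each $k\ge1$, the open set

$$\{\theta>0\mid |\lambda^i-\theta\mu^j|<1/k\ \text{ for some } i,j\in\mathbb Z_+\}$$

is dense. By Baire's theorem, some $\theta$ lies in all these sets and is not one of the ratios. The function $(s-\theta t)^2$ has infimum $0$ over $\lambda^{\mathbb Z_+}\times\mu^{\mathbb Z_+}$ and does not attain it.

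Conflicts also arise with a single base, and they are as numerous as cardinality permits.

**Proposition 5.2: (The Number of Maximal Extensions)** Exactly $2^{2^{\aleph_0}}$ Frank-Wolfe classes are maximal under inclusion and contain all retractive horizon sets. In particular, there is no largest Frank-Wolfe class.

**Proof:** A Frank-Wolfe set is closed, as we see by minimizing the squared distance to a point of its closure. There are $2^{\aleph_0}$ closed subsets of Euclidean spaces, so there are at most $2^{2^{\aleph_0}}$ classes.

For the lower bound, take $\lambda=2$, and for $E\subset\mathbb Z_+$ let

$$I_E=\bigcup_{m\in E}\{4^m,4^m+1,\dots,4^m+m\}.$$

Let $\mathcal U$ be a nonprincipal ultrafilter on $\mathbb Z_+$. For $E_1,\dots,E_p\in\mathcal U$, the set $\cap_l(I_{E_l}-q_l)$ contains $4^m$ for every $m\in\cap_lE_l$ with $m\ge\max_lq_l$, so it is infinite. Hence the family $\{I_E\mid E\in\mathcal U\}$ is linked.

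The union of a chain of Frank-Wolfe classes is a Frank-Wolfe class. So by Prop. 5.1 and Zorn's lemma, there is a maximal class $\mathcal C_{\mathcal U}$ that contains the retractive horizon sets and the sets $\lambda^{I_E}$, $E\in\mathcal U$.

If $\mathcal V$ is a different nonprincipal ultrafilter, there are disjoint infinite sets $E\in\mathcal U$ and $F\in\mathcal V$. The gaps between successive blocks $\{4^m,\dots,4^m+m\}$ tend to $\infty$, so $I_E\cap(I_F-q)$ is finite for every $q$. Thus $\{I_E,I_F\}$ is not linked, and Prop. 5.1 gives $\mathcal C_{\mathcal U}\ne\mathcal C_{\mathcal V}$. Since there are $2^{2^{\aleph_0}}$ nonprincipal ultrafilters on $\mathbb Z_+$ [Pos37], the result follows. **Q.E.D.**
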